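# Neural Min-Max Games Beyond Lazy Training: A Computational Phase Transition at Linear Width

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate stationary point of a smooth loss is easy to find for a network of any size. In min-max games the same task is PPAD-hard. Overparameterization is known to help when it keeps the players' Jacobians well conditioned. We determine how much width is needed when nothing is assumed about Jacobians, data or initialization.

Consider a hidden strongly convex–concave game of bounded condition number between norm-constrained two-layer networks, each with $n$ outputs on its training set. We prove that the critical width is $n$, up to logarithmic factors. (a) At width $n+1$, a first-order Nash equilibrium can be computed in polynomial time. This extends to any number of players. (b) At width $n^{1-\nu}$, for any $\nu>0$, the problem is PPAD-hard, and at width $n/\mathrm{polylog}(n)$ it needs superpolynomially many queries. Both hold with condition number arbitrarily close to one. The degree of the polynomial in (a) grows linearly with the condition number, and we show that for general-sum games this growth is unavoidable.

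## 1 Introduction

Daskalakis [1] has asked for a theory of non-concave games whose solutions are both meaningful and computable. Adversarial training, generative modeling and self-play all need one, because their players are neural networks.

Recent progress has been mostly negative. First-order equilibria always exist, but finding one is PPAD-hard [2, 3], even for quadratic objectives on a cube [4, 5]. It also takes exponentially many gradient queries [6]. Any explanation of practical success must therefore use structure.

**Hidden convexity.** Many objectives are convex–concave in the *outputs* of the networks, and this yields convergence under non-degeneracy conditions on the parametrization [7, 8, 9]. Patel and Vlatakis-Gkaragkounis [10] verify such a condition for two-layer networks of width $\tilde\Omega(n^3/d)$, with generic data and Gaussian initialization. Their argument keeps alternating gradient descent–ascent (AltGDA) near its starting point, where the Jacobians have full rank.

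**Outside the lazy regime.** Under norm constraints or weight decay the networks may be unable to interpolate. Their neurons must then travel, and neither player need satisfy a Polyak–Łojasiewicz (PŁ) inequality. The authors of [10] ask whether linear overparameterization can suffice, whether there is a critical width, and where polynomial time gives way to PPAD-hardness. We study these questions together:

> *Can width alone make neural min-max games tractable, and how much of it is needed?* (★)

### 1.1 Setting and Main Contribution

Let $h(w)\in\mathbb R^n$ list the outputs of one neuron $w$ on the training set. A network of width $m$ outputs $F_\theta=\sum_{j\le m}a_jh(w_j)$, where $a$ is a probability vector and each $w_j$ lies in a compact convex set. Two such networks play the separable game of [10],
$$\min_\theta\max_\phi\; I_1(F_\theta)+F_\theta^\top A\,G_\phi-I_3(G_\phi),\tag{Π}$$
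possibly with weight decay. If $I_1,I_3$ are $\mu_1$- and $\mu_3$-strongly convex, the relevant condition number is
$$\kappa=\sqrt{1+\|A\|^2/(\mu_1\mu_3)}.$$

**Informal Theorem** (Theorems 3.2 and 3.3). *Fix any $\kappa>1$. Computing an $\epsilon$-first-order Nash equilibrium of (Π) is*

- *possible in time polynomial in the problem parameters and $1/\epsilon$ if $m\ge n+1$, for all data and every initialization;*
- *PPAD-hard if $m\le n^{1-\nu}$, for every fixed $\nu>0$.*

**Remarks.** Minimization has no such transition, since gradient descent finds stationary points already at width one. The first-order notion cannot be replaced by the global one, which in this generality is NP-hard at every width (Section 2).

**A byproduct: equilibria against any trainer.** Fix any heuristic for retraining one player, such as Adam with restarts. For fixed $\kappa$, polynomially many calls produce networks of width $n+1$ on which that heuristic gains at most $\delta$ (Theorem 3.1). Here a "neuron" may be a ReLU unit or a whole deep network.

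### 1.2 Challenges and Our Approach: Progress Without a Potential

- **Wide networks can remember.** We store every neuron found so far and re-solve the convex game over the output weights, as in the double oracle method [11]. Carathéodory's theorem keeps the width at $n+1$. A game has no potential that bounds the number of rounds. Instead we add up the equilibrium conditions between all pairs of rounds, with power-law weights. Strong convexity then dominates the rotational part of the game.
- **Narrow networks move as one particle.** Hidden convexity makes the neurons of one player repel each other, so they cannot be forced to coincide. We make the repulsion short-ranged and hide a weak long-range attraction beneath it. Too few neurons cannot form a chain across the parameter box. Their center of mass is then free to move, and it must solve an arbitrary nonconvex–nonconcave problem.
- **Strong interaction has a price.** The same power-law weights give a game that keeps pushing the neurons along a hidden path of length $(1/\epsilon)^{\Omega(\kappa)}$.

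## 2 Preliminaries

Norms are Euclidean, and $\Delta_m$ is the probability simplex.

**Definition 2.1** (Neural game). There are $P$ players. Player $i$ has a compact convex neuron space $W_i\subset\mathbb R^d$, a neuron map $h_i:W_i\to\mathbb R^n$ and a regularizer $r_i:W_i\to\mathbb R$. A network of width $m$ is a point $\theta_i=(a_j,w_j)_{j\le m}\in\Delta_m\times W_i^m$. Its output, penalty and loss are
$$z_i=\sum_ja_jh_i(w_j),\qquad \rho_i=\sum_ja_jr_i(w_j),\qquad \mathcal L_i(\theta)=\ell_i(z_1,\dots,z_P)+\rho_i.$$
The latent losses $\ell_i$ are continuously differentiable on $Z=\prod_i\operatorname{conv}h_i(W_i)$. The *latent field* is $\mathcal G=(\nabla_{z_i}\ell_i)_{i\le P}$.

For a two-layer network with activation $\psi$ and data $\xi_k$, take $w=(w^{\rm in},w^{\rm out})$ and $h(w)=(w^{\rm out}\psi(\langle w^{\rm in},\xi_k\rangle))_k$.

**Assumption 2.2** (Hidden strong monotonicity). On $Z$ we have $\mathcal G=V+\nabla\Phi$, where $\Phi$ is convex and $V$ is $\mu$-strongly monotone and $\kappa\mu$-Lipschitz, for some $\mu>0$ and $\kappa\ge1$.

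Every $\mu$-strongly monotone, $L$-Lipschitz latent game qualifies with $\kappa=L/\mu$. For (Π), rescale the outputs so that $\mu_1=\mu_3=1$ and take $V(u,v)=(u+Av,\,v-A^\top u)$. This gives the value of $\kappa$ in Section 1.1.

**Assumption 2.3** (Boundedness and smoothness). For some $B\ge1$:

1. $\|h_i\|\le B$ and $|r_i|\le B$, and $\mathcal G$ is bounded by $B$ and $B$-Lipschitz on $Z$.
2. $h_i$ and $r_i$ are $C^2$. Along every segment $t\mapsto w+t(w'-w)$, $t\in[0,1]$, in $W_i$, their first two derivatives in $t$ have norm at most $B$.

Algorithms may evaluate $h_i,r_i,\ell_i$ and their gradients, and may minimize linear functions over $W_i$.

**Solution concept.** Let $\mathrm{gap}_i(\theta)=\max_{\theta_i'\in\Delta_m\times W_i^m}\langle\nabla_{\theta_i}\mathcal L_i(\theta),\theta_i-\theta_i'\rangle$. A profile is an *$\epsilon$-first-order Nash equilibrium* ($\epsilon$-FNE) if every gap is at most $\epsilon$. In terms of the *neuron potential* $U_i(w)=\langle\mathcal G_i(z),h_i(w)\rangle+r_i(w)$,
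$$\mathrm{gap}_i(\theta)=\Big[\sum_ja_jU_i(w_j)-\min_jU_i(w_j)\Big]+\sum_ja_j\max_{w\in W_i}\langle\nabla U_i(w_j),w_j-w\rangle.\tag{1}$$
Both terms are nonnegative. Moving the vector $\mathcal G_i(z)$ by a distance $s$ changes (1) by at most $3Bs$.

Approximate global Nash equilibria are NP-hard at every width. Indeed, take $h_i=0$ and let $r_i$ be the Max-Cut quadratic on a cube.

We use two known results. Call $(x,y)$ *$\epsilon_0$-stationary* for $f:[0,1]^d\times[0,1]^d\to\mathbb R$ if, for all $l\le d$ and $t\in[0,1]$,
$$\partial_{x_l}f(x,y)\,(t-x_l)\ge-\epsilon_0,\qquad \partial_{y_l}f(x,y)\,(t-y_l)\le\epsilon_0.$$
Call $f$ *normalized* if its partial derivatives are bounded by $1$ and $\nabla f$ is $1$-Lipschitz. The hard instances of [4, 6] become normalized after division by $\mathrm{poly}(d)$.

**Fact 2.4.** There is an integer $c$ such that, for normalized $f$, finding a $d^{-c}$-stationary point

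1. is PPAD-hard when $f$ is a quadratic polynomial [4];
2. requires $2^{d^{\Omega(1)}}$ queries to $f$ and $\nabla f$ for every deterministic algorithm [6].

**Fact 2.5** (Extragradient [12]). Let $\mathcal T$ be monotone and $L$-Lipschitz on a compact convex set of diameter $D$. After $O(1+LD^2/\eta')$ steps, the averaged extragradient iterate $\bar a$ satisfies $\langle\mathcal T(a),\bar a-a\rangle\le\eta'$ for all feasible $a$.

## 3 Our Results

A *trainer* is any procedure that receives a profile and a player and proposes a new network, of any finite width, for that player.

**Algorithm** (Equilibrate–Prune–Retrain). Given $\delta\in(0,1]$, set $\eta=\delta/(64\kappa^3)$. Start from arbitrary nonempty finite pools $S_i\subset W_i$ and repeat the following round.

1. *Equilibrate.* Run extragradient on the output weights of the pooled neurons to obtain a profile with
$$\sum_i\Big[\sum_ja_{ij}U_i(w_{ij})-\min_{w\in S_i}U_i(w)\Big]\le\eta.\tag{2}$$
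2. *Prune.* Reduce each network to at most $n+1$ neurons while preserving its output and (2). The pruned neurons stay in the pool.
3. *Retrain.* Call the trainer for each player. If some proposal lowers that player's loss by more than $\delta$, add its neurons to the player's pool. Otherwise return the current profile.

### 3.1 Wide Games Are Tractable

**Theorem 3.1** (Equilibrium against any trainer). *Under Assumptions 2.2 and 2.3(1), for every trainer and all initial pools, the algorithm stops within*
$$\big(200\,\kappa^3PB^2/\delta\big)^{4\kappa}$$
*rounds. It returns networks of width at most $n+1$ on which the trainer gained at most $\delta$ for every player.*

A trainer that takes a single conditional-gradient step gives the positive half of our answer to (★).

**Theorem 3.2** (Polynomial time at linear width). *Let Assumptions 2.2 and 2.3 hold and let $\epsilon\in(0,1]$.*

1. *For every $m\ge n+1$, a deterministic algorithm computes an $\epsilon$-FNE of width $m$ in at most $T_0=(8000\,\kappa^3PB^5/\epsilon^2)^{4\kappa}$ rounds. Each round evaluates one batch of at most $P(n+1)$ new neurons. The total number of oracle calls and arithmetic operations is $\mathrm{poly}(m,d,T_0)$.*
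2. *For every $m\ge144P^3B^6/\epsilon^2$, whatever $n$ is, a randomized algorithm computes an $\epsilon$-FNE of width $m$ with uniform weights $a_j=1/m$, at expected cost $\mathrm{poly}(m,n,d,T_0)$.*

Part 2 covers the usual mean-field parametrization. The proofs are in Appendix B.

### 3.2 Narrow Games Are Intractable

**Theorem 3.3** (Hardness below linear width). *Fix $\kappa>1$ and $\nu\in(0,1)$. Consider zero-sum games between two-layer networks with Gaussian activation, box-constrained hidden weights and weight decay. Require Assumptions 2.2 and 2.3 with $\Phi=0$ and $B,d,1/\epsilon\le\mathrm{poly}(n)$.*

1. *Finding an $\epsilon$-FNE of width at most $n^{1-\nu}$ is PPAD-hard, even for games (Π) with quadratic $I_1,I_3$.*
2. *There is an absolute constant $C$ such that every deterministic algorithm needs $n^{\Omega(\log n)}$ queries to the latent objective and its gradient to find an $\epsilon$-FNE of width at most $n/\log^Cn$.*

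*Both statements remain true if the weights are frozen at $a_j=1/m$.*

Theorem 3.2 solves these same instances in polynomial time at width $n+1$, so width is the only difference between the two regimes. The proof is in Appendix C.

### 3.3 The Price of Strong Interaction

**Theorem 3.4** (The exponent must grow with $\kappa$). *Fix $\kappa\ge4$. There are distributions over two-player general-sum games satisfying Assumptions 2.2 and 2.3, with $d=n\to\infty$ and $B/\epsilon\to\infty$, for which the following holds. Let a randomized algorithm query the neuron maps and their Jacobians in at most $(B/\epsilon)^{\kappa/4}$ adaptive batches of size $\mathrm{poly}(n)$, and output networks of width $\mathrm{poly}(n)$. Then the output is an $\epsilon$-FNE with probability $o(1)$.*

For the class of Theorem 3.2, the dimension-free number of sequential steps is therefore $(B/\epsilon)^{\Theta(\kappa)}$. The proof is in Appendix D.

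## 4 Conclusion & Future Directions

Width can remove the PPAD barrier without keeping the networks near initialization.

| Width | Regime | Outcome |
|---|---|---|
| $\tilde\Omega(n^3/d)$ [10] | generic data, Gaussian initialization, unconstrained weights | AltGDA reaches a global equilibrium |
| $\ge n+1$ | any data and initialization, fixed $\kappa$ | FNE in polynomial time |
| $\le n/\log^Cn$ | any fixed $\kappa>1$ | FNE needs superpolynomially many queries |
| $\le n^{1-\nu}$ | any fixed $\kappa>1$ | FNE is PPAD-hard |

Three questions remain open. Our algorithm stores old neurons, and we prove nothing about memoryless dynamics such as AltGDA. The threshold is located only up to logarithmic factors. Finally, we have not proved Theorem 3.4 for zero-sum games.

## References

[1] C. Daskalakis. Non-concave games: a challenge for game theory's next 100 years. 2022.

[2] C. Daskalakis, S. Skoulakis, M. Zampetakis. The complexity of constrained min-max optimization. STOC 2021.

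[3] M. Bernasconi, M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665.

[4] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000.

[5] I. Anagnostides, I. Panageas, T. Sandholm, J. Yan. The computational complexity of team zero-sum games. arXiv:2606.16139.

[6] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806.

[7] E.-V. Vlatakis-Gkaragkounis, L. Flokas, G. Piliouras. Solving min-max optimization with hidden structure via gradient descent ascent. NeurIPS 2021.

[8] I. Sakos, E.-V. Vlatakis-Gkaragkounis, P. Mertikopoulos, G. Piliouras. Exploiting hidden structures in non-convex games for convergence to Nash equilibrium. NeurIPS 2023.

[9] R. D'Orazio et al. Solving hidden monotone variational inequalities with surrogate losses. ICLR 2025.

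[10] D. Patel, E.-V. Vlatakis-Gkaragkounis. Solving neural min-max games: the role of architecture, initialization & dynamics. NeurIPS 2025.

[11] H. B. McMahan, G. Gordon, A. Blum. Planning in the presence of cost functions controlled by an adversary. ICML 2003.

[12] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim., 2004.

[13] F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.

[14] G. Gidel, D. Balduzzi, W. Czarnecki, M. Garnelo, Y. Bachrach. A limited-capacity minimax theorem for non-convex games. AISTATS 2021.

[15] C. Domingo-Enrich, S. Jelassi, A. Mensch, G. Rotskoff, J. Bruna. A mean-field analysis of two-player zero-sum games. NeurIPS 2020.

[16] J.-C. Mourrat, L. Pillaud-Vivien. Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134.

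[17] O. Mangoubi, N. Vishnoi. Greedy adversarial equilibrium. STOC 2021.

[18] Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, W. Zheng. On tractable Φ-equilibria in non-concave games. NeurIPS 2024.

[19] S. Lawphongpanich, D. Hearn. Simplicial decomposition of the asymmetric traffic assignment problem. Transportation Research B, 1984.

[20] M. Lanctot et al. A unified game-theoretic approach to multiagent reinforcement learning. NeurIPS 2017.

[21] F. Oliehoek et al. Beyond local Nash equilibria for adversarial networks. 2018.

[22] B. H. Zhang, T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. arXiv:2405.06797.

[23] M. Feischl. Inf-sup stability implies quasi-orthogonality. Math. Comp., 2022.

[24] T. Gantumur. Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods. arXiv:2609.16265.

[25] M. Feischl, D. Niederkofler. Quasi-orthogonality is a geometric property. arXiv:2611.25919.

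[26] G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control, 1968.

[27] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

## Appendix A. Further Discussion of Prior Work

**Width as convexification.** Viewing a wide network as a mixture of neurons is standard [13], and it gives existence of approximate equilibria [14]. Mean-field dynamics [15] aim at global equilibria. They do not give polynomial-time guarantees, and the Langevin version can oscillate [16]. Other work obtains tractability by changing the solution concept [17, 18]. We keep the concept for which hardness is known. We know of no earlier width threshold for its complexity.

**Population methods.** The outer loop of our algorithm is not new. It is the loop of simplicial decomposition [19], double oracle [11] and PSRO [20]. Equilibria relative to a given trainer are the resource-bounded equilibria of [21]. Without strong convexity, double oracle can take exponentially many rounds [22].

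**Techniques.** For Galerkin solutions on nested subspaces, sums of squared increments are known to grow sublinearly [23, 24, 25]. Theorem 3.1 rests on the same phenomenon. We need it for convex hulls, with penalties and inexact solves, so we give a direct proof. Weighting past iterates in this way follows the multiplier method of Zames and Falb [26]. The information argument in Appendix D is of the zero-chain type [27].

## Appendix B. Proofs for Wide Games

### B.1 Fractional differences

For $\alpha\in(0,1)$ write $(1-X)^\alpha=1-\sum_{k\ge1}\omega_kX^k$. Then $\omega_k>0$, $\omega_1=\alpha$ and $\sum_k\omega_k=1$. The tails $b_j=\sum_{k>j}\omega_k$ are the coefficients of $(1-X)^{\alpha-1}$. Hence
$$b_j=\prod_{i=1}^j\Big(1-\frac\alpha i\Big)\le(j+1)^{-\alpha},\qquad \sum_{j=0}^{T-1}b_j\le\frac{T^{1-\alpha}}{1-\alpha}.\tag{3}$$
On square-summable vector sequences indexed by $\mathbb Z$, define
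$$(\mathsf Dx)_s=\sum_{k\ge1}\omega_k(x_s-x_{s-k}).$$
Let $\mathsf Q$ and $\mathsf J$ be the symmetric and skew-symmetric parts of $\mathsf D$, and put $\|x\|_{\mathsf Q}^2=\langle x,\mathsf Qx\rangle$.

*The next lemma says that a difference of small order is almost symmetric, although it looks only at the past.*

**Lemma B.1.** *For all such sequences $v,x$,*
$$\langle v,\mathsf Qx\rangle=\tfrac12\sum_k\omega_k\sum_s\langle v_s-v_{s-k},x_s-x_{s-k}\rangle,\qquad|\langle v,\mathsf Jx\rangle|\le\tan\tfrac{\pi\alpha}2\,\|v\|_{\mathsf Q}\|x\|_{\mathsf Q}.$$

*Proof.* If $\mathsf T$ is the shift, the symmetric part of $I-\mathsf T^k$ is $\frac12(I-\mathsf T^k)^\top(I-\mathsf T^k)$. This gives the identity.

The Fourier multiplier of $\mathsf D$ is $\hat{\mathsf D}(t)=(1-e^{-it})^\alpha$. Its argument has modulus at most $\pi\alpha/2$, because $\operatorname{Re}(1-e^{-it})\ge0$. The multipliers of $\mathsf Q$ and $\mathsf J$ are $\operatorname{Re}\hat{\mathsf D}$ and $i\operatorname{Im}\hat{\mathsf D}$, and $|\operatorname{Im}\hat{\mathsf D}|\le\tan(\pi\alpha/2)\operatorname{Re}\hat{\mathsf D}$. Parseval and Cauchy–Schwarz give the inequality. ∎

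### B.2 Steps 1 and 2 of the algorithm

**Lemma B.2.** *Steps 1 and 2 take time polynomial in $n$, $P$, $B$, $1/\eta$ and the pool sizes.*

*Proof.* Write $z=Ha$, where $a$ collects all weights on the pools. The operator
$$\mathcal T(a)=(U_i(w))_{i,\,w\in S_i}=H^\top\mathcal G(Ha)+(r_i(w))_{i,\,w\in S_i}$$
is monotone and $L$-Lipschitz with $L=B^3\max_i|S_i|$. Its domain has diameter at most $D=\sqrt{2P}$. Apply Fact 2.5 at the point $\bar a+t(a-\bar a)$, with $t\in(0,1]$. This gives
$$\langle\mathcal T(\bar a),\bar a-a\rangle\le\eta'/t+tLD^2\quad\text{for all feasible }a.$$
Taking $t=\eta/(2LD^2)$ and $\eta'=t\eta/2$ yields (2).

If a player has more than $n+1$ neurons of positive weight, their vectors $(1,h_i(w_j))$ are linearly dependent. Move the weights along a dependence, in the direction that does not increase $\rho_i$, until one weight vanishes. The output $z$ is unchanged, and so is every $U_i$. The quantity $\sum_ja_jU_i(w_j)=\langle\mathcal G_i(z),z_i\rangle+\rho_i$ does not increase. So (2) persists, and we repeat. ∎

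### B.3 Proof of Theorem 3.1

Let $c(\theta)=\Phi(z)+\sum_i\rho_i$. For profiles $\theta,\theta'$ with outputs $z,z'$, define
$$g(\theta,\theta')=\langle V(z),z-z'\rangle+c(\theta)-c(\theta').$$
By convexity of $\Phi$, with the potentials $U_i$ taken at $\theta$,
$$g(\theta,\theta')\le\sum_i\Big[\sum_ja_{ij}U_i(w_{ij})-\sum_ja'_{ij}U_i(w'_{ij})\Big]\le4PB^2.\tag{4}$$

Suppose the algorithm reaches round $T\ge2$. Let $\theta^s$ be the pruned profile of round $s$, let $z^s$ be its output, and write $g_{st}=g(\theta^s,\theta^t)$. By (2) and (4), $g(\theta^s,\theta')\le\eta$ whenever $\theta'$ uses only neurons in the pools of round $s$. In particular
$$g_{st}\le\eta\qquad(t\le s).\tag{5}$$

**Step 1: each accepted proposal forces slack or movement.** Let $t<T$. Let $\theta'$ be $\theta^t$ with player $i$'s network replaced by the accepted proposal. As a function of $z_i$, the difference $\ell_i-\Phi$ has gradient $V_i$, so it is $\mu$-strongly convex. Therefore
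$$\delta<\mathcal L_i(\theta^t)-\mathcal L_i(\theta')\le g(\theta^t,\theta')-\tfrac\mu2\|z^t-z'\|^2.$$
The definition of $g$ gives
$$g(\theta^t,\theta')=g(\theta^{t+1},\theta')-g_{t+1,t}+\langle V(z^t)-V(z^{t+1}),z^t-z'\rangle.$$
The first term on the right is at most $\eta$, because the proposal was pooled. The last is at most $\frac{\kappa^2\mu}2\|z^{t+1}-z^t\|^2+\frac\mu2\|z^t-z'\|^2$. Since $\eta-g_{t+1,t}\ge0$, we obtain
$$\delta\le2\kappa^2E_t,\qquad E_t:=(\eta-g_{t+1,t})+\tfrac\mu4\|z^{t+1}-z^t\|^2.\tag{6}$$

**Step 2: coercivity.** Take $\alpha=1/(4\kappa)$. Since $\tan y\le4y/\pi$ on $[0,\pi/4]$, we have $\tan(\pi\alpha/2)\le1/(2\kappa)$.

Put $x_s=z^s-z^T$ and $v_s=V(z^s)-V(z^T)$ for $1\le s\le T$. Put $x_s=v_s=0$ for all other $s\in\mathbb Z$. For all $s,t\in\mathbb Z$,
$$\langle v_s-v_t,x_s-x_t\rangle\ge\mu\|x_s-x_t\|^2,\qquad\|v_s-v_t\|\le\kappa\mu\|x_s-x_t\|.$$
By Lemma B.1, $\langle v,\mathsf Qx\rangle\ge\mu\|x\|_{\mathsf Q}^2$ and $\|v\|_{\mathsf Q}\le\kappa\mu\|x\|_{\mathsf Q}$. The same lemma then gives $|\langle v,\mathsf Jx\rangle|\le\frac\mu2\|x\|_{\mathsf Q}^2$. Hence
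$$\langle v,\mathsf Dx\rangle\ge\frac\mu2\|x\|_{\mathsf Q}^2\ge\frac{\mu\alpha}4\sum_{t<T}\|z^{t+1}-z^t\|^2.\tag{7}$$

**Step 3: summation over all pairs of rounds.** For $1\le s,t\le T$ we have
$$g_{st}=\langle v_s,x_s-x_t\rangle-g_{Ts}+g_{Tt},\qquad g_{sT}=\langle v_s,x_s\rangle-g_{Ts},$$
$$(\mathsf Dx)_s=\sum_{t=1}^{s-1}\omega_{s-t}(x_s-x_t)+b_{s-1}x_s.$$
Multiply the first identity by $\omega_{s-t}$ and sum over $t<s$. The total coefficient of $g_{Ts}$ is $-(1-b_{s-1})+(1-b_{T-s})=b_{s-1}-b_{T-s}$. Thus
$$\sum_{1\le t<s\le T}\omega_{s-t}\,g_{st}=\langle v,\mathsf Dx\rangle-\sum_{s=1}^Tb_{s-1}\,g_{sT}-\sum_{s=1}^Tb_{T-s}\,g_{Ts}.$$
Now use (3) with $1/(1-\alpha)\le4/3$, together with (4) and (5):
$$\sum_{t<s}\omega_{s-t}(\eta-g_{st})+\langle v,\mathsf Dx\rangle\le2\eta T+\tfrac{16}3PB^2T^{1-\alpha}.$$
Every term of the first sum is nonnegative. Keep only those with $s=t+1$ and apply (7). The left side is then at least $\alpha\sum_{t<T}E_t$.

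By (6), $T-1\ge T/2$ and $\eta=\delta/(64\kappa^3)$,
$$\frac{T\delta}2\le8\kappa^3\Big(2\eta T+\tfrac{16}3PB^2T^{1-\alpha}\Big)=\frac{T\delta}4+\tfrac{128}3\kappa^3PB^2T^{1-\alpha}.$$
Therefore $T^\alpha\le200\kappa^3PB^2/\delta$, which is the claimed bound. ∎

### B.4 Proof of Theorem 3.2

**Part 1.** Start with one arbitrary neuron in each pool. The trainer finds the maximizer $\theta_i'$ in the definition of $\mathrm{gap}_i$ and proposes $\theta_i+t(\theta_i'-\theta_i)$, with $t=\epsilon/(20B^3)$.

Along this segment $\|\dot a\|_1\le2$. Hence $\|\dot z_i\|\le3B$, and $\|\ddot z_i\|$ and $|\ddot\rho_i|$ are at most $5B$. The derivative $\langle\mathcal G_i(z),\dot z_i\rangle+\dot\rho_i$ of the loss is therefore Lipschitz in $t$, with constant $9B^3+5B^2+5B\le20B^3$.

If $\mathrm{gap}_i>\epsilon$, the proposal gains more than $t\epsilon-10B^3t^2=\epsilon^2/(40B^3)$. So Theorem 3.1 with $\delta=\epsilon^2/(40B^3)$ returns an $\epsilon$-FNE within $T_0$ rounds. Each pool has at most $1+(n+1)T_0$ neurons, and Lemma B.2 bounds the cost. To reach width exactly $m$, add zero-weight copies of an existing neuron. This does not change (1).

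**Part 2.** Compute an $\epsilon/(4P)$-FNE $\theta$ by Part 1. Each player draws $m$ neurons independently according to its weights and gives each weight $1/m$. The resulting profile $\hat\theta$ satisfies $\mathbb E\|\hat z-z\|\le B\sqrt{P/m}$.

First evaluate (1) on $\hat\theta$ using the old potentials. The minimum can only increase and the averages are unbiased, so the expectation is at most $\epsilon/(4P)$. Passing to the new potentials adds at most $3B^2\|\hat z-z\|$. Hence
$$\mathbb E\sum_i\mathrm{gap}_i(\hat\theta)\le\frac\epsilon4+\frac{3B^3P^{3/2}}{\sqrt m}\le\frac\epsilon2.$$
By Markov's inequality a sample succeeds with probability at least $1/2$. We check (1) and resample if needed. ∎

**Finite precision.** The analysis uses only (2) and the gain of accepted proposals, and both can be met with a factor of two to spare. Suppose the $W_i$ are boxes and the oracles can be evaluated to any precision in polynomial time, as in Theorem 3.3(1). Rounding all neurons and evaluations to polynomially many bits then gives polynomial time in the Turing model as well, for fixed $\kappa$.

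## Appendix C. Proofs for Narrow Games

Let $f$ be normalized, let $\epsilon_0=d^{-c}$ as in Fact 2.4, and let $m\ge1$. Fix a rational $\gamma\in(0,1/16]$ with $(1+8\gamma)/(1-8\gamma)\le\kappa$. For an integer $\Lambda\ge1$ chosen below, set
$$\tau=\frac{\epsilon_0}{8m},\qquad\zeta=\frac{\gamma\epsilon_0}{12d},\qquad\sigma=\frac\tau\Lambda,\qquad\Delta=\frac\sigma\Lambda,\qquad\Gamma=\Delta\mathbb Z\cap[-1,2].$$
Let $\varphi_s$ be the centered Gaussian density with standard deviation $s$. Define
$$K(x,x')=\Delta\sum_{t\in\Gamma}\varphi_\sigma(x-t)\varphi_\sigma(x'-t),\qquad e_0(x)=\Delta\sum_{t\in\Gamma}t\,\varphi_\sigma(x-t),\qquad k=\varphi_{\sqrt2\sigma}.$$

*The next lemma says that Gaussian neurons on a fine grid interact through an almost translation-invariant, short-range kernel. It also says that their position can be read off linearly.*

**Lemma C.1.** *For some $\Lambda=O(\sqrt{\log(1/(\tau\zeta))})$ and all $x,x'\in[0,1]$, each of*
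$$|e_0(x)-x|,\qquad|e_0'(x)-1|,\qquad|\partial_xK(x,x')-k'(x-x')|$$
*is at most $\zeta$. Moreover $|k'(x-x')|\le\zeta$ whenever $|x-x'|\ge\tau$.*

*Proof.* Poisson summation gives
$$\vartheta_s(x):=\Delta\sum_{t\in\Delta\mathbb Z}\varphi_s(x-t)=1+2\sum_{j\ge1}e^{-2\pi^2j^2s^2/\Delta^2}\cos(2\pi jx/\Delta).$$
For $s\in\{\sigma,\sigma/\sqrt2\}$, the function $\vartheta_s-1$ and its first two derivatives are therefore $O(\Delta^{-2}e^{-\pi^2\Lambda^2})$.

If $\Gamma$ is replaced by the full lattice, then $e_0(x)$ becomes $x\vartheta_\sigma(x)+\sigma^2\vartheta_\sigma'(x)$. Likewise $K(x,x')$ becomes $k(x-x')\,\vartheta_{\sigma/\sqrt2}(\frac{x+x'}2)$. Lattice points outside $[-1,2]$ are at distance at least $1$ from $x$. They contribute at most $\sigma^{-O(1)}e^{-1/(2\sigma^2)}$ to these sums and their first derivatives, and $1/\sigma\ge\Lambda$. Finally, $|k'(t)|\le\sigma^{-3}e^{-\Lambda^2/4}$ for $\tau\le|t|\le1$.

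All four quantities are thus at most $(\Lambda/\tau)^{O(1)}e^{-\Lambda^2/4}$. ∎

**The game.** Both players use $W=[0,1]^d$, the weight decay $r(w)=\frac\gamma2\|w\|^2$, and the neuron map
$$h(w)_{l,t}=\sqrt\Delta\,\varphi_\sigma(w_l-t)\qquad(l\le d,\ t\in\Gamma).$$
Up to a constant factor, this is a neuron with activation $e^{-s^2/2}$ and weights $(w,1)$, evaluated on the data points $(\mathbf e_l,-t)/\sigma$. The number of outputs is
$$n=d|\Gamma|=O\big(m\,d^{c+1}\log(2md)\big).\tag{8}$$

Define $M:\mathbb R^n\to\mathbb R^d$ by $(Mu)_l=\frac{\sqrt\Delta}{1+\zeta}\sum_{t\in\Gamma}t\,u_{l,t}$. Then $\|M\|^2\le\Delta\sum_{t\in\Gamma}t^2\le3+5\Delta\le4$. Also $(Mh(w))_l=e(w_l)$, where $e=e_0/(1+\zeta)$.

By Lemma C.1, $|e(x)-x|\le2\zeta$ and $|e'(x)-1|\le2\zeta$. Symmetry of the grid on $[-1,1]$ gives $e_0(0)\ge0$. Since $e_0$ is increasing and $e_0(1)\le1+\zeta$, the map $e$ sends $[0,1]$ into itself. So $M$ sends every network output into $[0,1]^d$.

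The latent objective is
$$L(u,v)=I(u)+\gamma f(Mu,Mv)-I(v),\qquad I(u)=\tfrac12\|u\|^2-\tfrac\gamma2\|Mu\|^2,$$
with $\ell_1=L$ and $\ell_2=-L$. This is the zero-sum game with objective $L+\rho_1-\rho_2$. Its latent field is the identity plus an $8\gamma$-Lipschitz map, so Assumption 2.2 holds with $\Phi=0$. Assumption 2.3 holds with $B=\mathrm{poly}(d/\sigma)=\mathrm{poly}(n)$. If $f$ is quadratic, the game has the form (Π).

**Lemma C.2.** *Let $\epsilon=\gamma\epsilon_0/2$. Consider networks of width at most $m$ for which the second term of (1) is at most $\epsilon$ for both players. Let $\bar x,\bar y$ be the weighted means of their neurons. Then $(\bar x,\bar y)$ is $\epsilon_0$-stationary for $f$.*

*Proof.* We treat the minimizing player. The other case is the same with $-f$. Let $u,v$ be the outputs. The potential is
$$U(w)=\langle u,h(w)\rangle+\gamma\langle\nabla_xf(Mu,Mv)-Mu,\;Mh(w)\rangle+\tfrac\gamma2\|w\|^2.$$
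Fix a coordinate $l$, and write $x_j=(w_j)_l$ and $p=\partial_{x_l}f(\bar x,\bar y)$. Then
$$\partial_lU(w_j)=\sum_{j'}a_{j'}\partial_xK(x_j,x_{j'})+\gamma\big(\partial_{x_l}f(Mu,Mv)-(Mu)_l\big)e'(x_j)+\gamma x_j.$$
Each coordinate of $(Mu,Mv)$ is within $2\zeta$ of the same coordinate of $(\bar x,\bar y)$. Lemma C.1 therefore gives
$$\Big|\partial_lU(w_j)-\sum_{j'}a_{j'}k'(x_j-x_{j'})-\gamma(p+x_j-\bar x_l)\Big|\le\zeta+\gamma\zeta(6+2\sqrt{2d})\le2d\zeta.\tag{9}$$

Sort the $x_j$ and cut at every gap larger than $\tau$. This splits them into clusters of diameter at most $m\tau$.

Fix $t\in\{0,1\}$ and translate each cluster rigidly until it touches $t$. That is, displace $x_j$ by $\xi_j=t-\hat x_j$, where $\hat x_j$ is the point of its cluster closest to $t$. Then $x_j+\xi_j\in[0,1]$, $|\xi_j|\le1$ and $|\xi_j-(t-x_j)|\le m\tau$. The displacement is feasible, so the hypothesis gives
$$-\epsilon\le\sum_ja_j\,\partial_lU(w_j)\,\xi_j.$$

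We bound the right side using (9). In $\sum_{j,j'}a_ja_{j'}k'(x_j-x_{j'})\xi_j$, the terms within a cluster cancel, because $k'$ is odd and $\xi$ is constant on the cluster. The terms between different clusters total at most $\zeta$. For the remaining part,
$$\sum_ja_j(p+x_j-\bar x_l)(t-x_j)=p(t-\bar x_l)-\sum_ja_j(x_j-\bar x_l)^2\le p(t-\bar x_l).$$
Replacing $t-x_j$ by $\xi_j$ costs at most $2m\tau$. Altogether,
$$-\epsilon\le3d\zeta+2\gamma m\tau+\gamma p(t-\bar x_l)=\frac{\gamma\epsilon_0}2+\gamma p(t-\bar x_l).$$
Hence $p(t-\bar x_l)\ge-\epsilon_0$ for $t\in\{0,1\}$, and by linearity for all $t\in[0,1]$. ∎

**Proof of Theorem 3.3.** For Part 1, take $m=d^{\lceil(c+2)/\nu\rceil}$. By (8), $n=\mathrm{poly}(d)$, and $n^{1-\nu}\le m$ for large $d$. Lemma C.2 is then a polynomial-time reduction from the problem in Fact 2.4(1).

For Part 2, write the bound of Fact 2.4(2) as $2^{d^{c'}}$ and take $m=2^{\lceil d^{c'/2}\rceil}$. Then $\log n=\Theta(d^{c'/2})$, and (8) gives $n/m\le\log^Cn$ for large $d$. A query to the latent objective or its gradient is answered with $O(1)$ queries to $f$ and $\nabla f$. So $\Omega(2^{d^{c'}})=n^{\Omega(\log n)}$ queries are needed.

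Lemma C.2 never varies the weights $a_j$, so both parts also hold when they are frozen. ∎

## Appendix D. Proof of Theorem 3.4

*A neuron advances along a chain by matching a secret sign pattern, and each batch of queries reveals few signs. A second player copies the first, and the interaction between them always pushes the first player forward.*

**The latent game.** Let $\beta=3/\kappa$. Take $\mathsf D,\mathsf Q,\mathsf J$ from Section B.1 with order $\alpha=1-\beta$, restricted to the coordinates $1,\dots,n$. By Lemma B.1, $\mathsf Q$ is positive definite. The matrix $A=\mathsf Q^{-1/2}\mathsf J\mathsf Q^{-1/2}$ is skew-symmetric, with
$$\|A\|\le\chi:=\cot(\pi\beta/2)\le\frac{2\kappa}{3\pi}.$$
Let $\lambda=(1+\chi^2)/2\ge\chi$, let $r_1=r_2=0$, and set
$$\ell_1=\tfrac12\|z_1\|^2+\langle z_1,Az_2\rangle+\tfrac\lambda2\|z_1-z_2\|^2,\qquad\ell_2=\tfrac\lambda2\|z_1-z_2\|^2.$$

The field $\mathcal G$ is linear. Since $\langle z_1,Az_2\rangle=\langle z_1,A(z_2-z_1)\rangle$,
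$$\langle\mathcal G(z),z\rangle\ge\tfrac12\|z_1\|^2+\tfrac12\|z_1-z_2\|^2\ge\tfrac16\|z\|^2.$$
The skew part of $\mathcal G$ has norm at most $\chi/2$. Let $V$ be $\frac16I$ plus this skew part. Then $\mathcal G-V$ is symmetric and positive semidefinite. So Assumption 2.2 holds, because $1+3\chi\le\kappa$.

**The neurons.** Draw $w^\star$ uniformly from $\{\pm1\}^n$. Let $q=\lceil\sqrt{\log n}\rceil+2$ and $W_1=[-1,1]^n$. Define
$$s_t=\frac{1-w^\star_tw_t}2\in[0,1],\qquad\Sigma_k=\frac1{12}\sum_{t\le k}s_t^q,\qquad y_k(w)=(1-\Sigma_k)_+^3,$$
and set $h_1(w)=\mathsf Q^{1/2}(y(w)-\mathbf 1)$. The sequence $y_k$ starts at $y_0=1$, is nonincreasing, and has steps of size at most $1/4$. Player 2 uses $h_2(w)=w$ on the ball of radius $R+1$, where $R=(n^\beta/\beta)^{1/2}$.

**Step 1: one may take $B=n^{\beta/2+o(1)}$.** By (3), the indicator of $\{k,\dots,n\}$ has squared $\mathsf Q$-norm $\sum_{j\le n-k}b_j\le R^2$. Hence
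$$\|v\|_{\mathsf Q}\le R\sum_{k=1}^n|v_k-v_{k-1}|\qquad(v_0=0).$$
In particular $\|h_1\|\le R$.

Along a segment in $W_1$ we have $|\dot s_t|\le1$ and $\ddot s_t=0$. Moreover
$$\dot y_k=-3(1-\Sigma_k)_+^2\dot\Sigma_k,\qquad\ddot y_k=6(1-\Sigma_k)_+\dot\Sigma_k^2-3(1-\Sigma_k)_+^2\ddot\Sigma_k.$$
Let $k^*$ be the first index with $\Sigma_k\ge1$, or $n$ if there is none. Both derivatives vanish wherever $\Sigma_k\ge1$. We have $\sum_{t\le k^*}s_t^q\le13$, so Hölder's inequality gives $\sum_{t\le k^*}s_t^{q-2}\le13n^{2/q}$.

On $k\le k^*$, the sequences $\Sigma,\dot\Sigma,\ddot\Sigma$ therefore have supremum and total variation at most $2q^2n^{2/q}=n^{o(1)}$. By the product rule for total variation, $\dot y$ and $\ddot y$ have total variation $n^{o(1)}$. So the first two derivatives of $h_1$ are at most $Rn^{o(1)}$. All other quantities in Assumption 2.3 are $O_\kappa(R)$.

Set $\epsilon=1/(200B)$. Then $(B/\epsilon)^{\kappa/4}=n^{3/4+o(1)}$.

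**Step 2: every $\epsilon$-FNE contains a neuron with $y_n(w_j)>0$.** Suppose not. Then $\bar y=\sum_ja_jy(w_j)$ decreases from $\bar y_0=1$ to $\bar y_n=0$ in steps of size at most $1/4$.

If $z_1\ne z_2$, player 2 can move all its neurons toward $z_1+(z_1-z_2)/\|z_1-z_2\|$. Hence $\lambda\|z_1-z_2\|\le\epsilon$. It follows that $\mathcal G_1(z)$ is within $2\epsilon$ of $(I+A)z_1$. Let $G$ be the value of (1) for player 1 when the latter vector is used. Then
$$G\le\epsilon+6B\epsilon\le7/200.\tag{10}$$

The corresponding potential is a constant minus $\sum_kp_ky_k(w)$, where $p=\mathsf D(\mathbf 1-\bar y)$. The sequence $\mathbf 1-\bar y$, extended by zero to $k\le0$, is nondecreasing. Since $\sum_k\omega_k=1$, we get $p_k\ge\bar y_{k-1}-\bar y_k\ge0$.

Let $N_j$ be a random index with $\Pr(N_j\ge k)=y_k(w_j)$, and put $X_j=\sum_{k\le N_j}p_k$. Let $X$ be the mixture of the $X_j$ with weights $a_j$. Primes will denote independent copies. Then
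$$\mathbb E|X_j-X_j'|=2\sum_kp_k\,y_k(w_j)(1-y_k(w_j)),\qquad\mathbb E|X-X'|=2\sum_kp_k\,\bar y_k(1-\bar y_k).$$
Over the indices with $\bar y_k\in[\frac14,\frac34]$, the steps $\bar y_{k-1}-\bar y_k$ add up to at least $\frac14$. Therefore $\mathbb E|X-X'|\ge2\cdot\frac14\cdot\frac3{16}=\frac3{32}$.

With $x^*=\max_j\mathbb EX_j$, the first term of (1) equals $\sum_ja_j(x^*-\mathbb EX_j)$. For the second term, move $w_j$ toward $w^\star$. Then $\dot\Sigma_k=-q\Sigma_k$, and
$$\dot y_k=3q\Sigma_k(1-\Sigma_k)_+^2\ge q\,y_k(1-y_k),$$
because $1-y_k\le3\Sigma_k$ and $y_k\le(1-\Sigma_k)_+^2$. The potential of $w_j$ thus decreases at rate at least $\mathbb E|X_j-X_j'|\ge\mathbb E|X_j-\mathbb EX_j|$. Consequently
$$G\ge\sum_ja_j\big(x^*-\mathbb EX_j+\mathbb E|X_j-\mathbb EX_j|\big)\ge\mathbb E|X-x^*|\ge\tfrac12\mathbb E|X-X'|\ge\tfrac3{64}.$$
This contradicts (10).

**Step 3: such a neuron is hard to find.** Let $H=\lceil2^{q+6}\log^2n\rceil=n^{o(1)}$. Treat the output neurons as one more batch. For large $n$ there are fewer than $n/H$ batches in total.

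Run the algorithm against a modified oracle that, in batch $b$, replaces $y_k$ by $0$ for all $k>bH$. The queries of batch $b$ then depend only on the algorithm's coins and on $w_1^\star,\dots,w^\star_{(b-1)H}$.

For any such query, each coordinate $t\in((b-1)H,bH]$ independently has $s_t\ge1/2$ with probability at least $1/2$. By Hoeffding's inequality at least $H/4$ of them do, except with probability $e^{-H/8}$. In that case $\Sigma_{bH}\ge2^{-q}H/48\ge1$. By a union bound, with probability $1-o(1)$ this holds for all $\mathrm{poly}(n)$ queries.

On this event, at every query of batch $b$, the true $y_k$ and its gradient vanish for all $k>bH$. So the modified and true runs coincide, and every output neuron has $y_n=0$. By Step 2 the output is not an $\epsilon$-FNE. ∎
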